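# Sharp condition-number exponents for two classes of modulus-based methods with scalar splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bashirizadeh and Hajarian proposed two modulus-based methods for the linear complementarity problem (LCP) and observed speed-ups by factors of about 3 and 1.5 over the one-step and two-step methods. We determine how large this advantage can become, in the worst case, when the system matrix is positive definite but not necessarily symmetric, and the parameter matrix and both splitting matrices are fixed multiples of the identity. Let $\kappa$ be the norm of the matrix divided by the least eigenvalue of its symmetric part. The optimal worst-case convergence factor is $1-\Theta(\kappa^{-8/7})$ for the first method and $1-\Theta(\kappa^{-6/5})$ for the second, against $1-\Theta(\kappa^{-2})$ for the two older methods. The upper bounds are global and independent of the dimension. For each large $\kappa$, one LCP of order 14 gives the lower bounds for all choices of the parameters.

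*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 65F10.

*Keywords.* Linear complementarity problem, modulus-based method, positive definite matrix, lower bound.

## 1. Introduction

Many equilibrium and optimization models reduce to the linear complementarity problem LCP$(q,A)$. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for $z$ such that
$$z\ge0,\qquad w:=Az+q\ge0,\qquad z^Tw=0. \tag{1}$$
The modulus method of van Bokhoven [12] turns (1) into a fixed-point equation. Bai [2] combined this equation with a matrix splitting, and Zhang [16] used two splittings in turn. Many variants have followed [3, 8]. Bashirizadeh and Hajarian [4] introduced two methods, called I and II below, which carry two vectors and update them in separate half-steps. They proved convergence for $H_+$-matrices, and their experiments show a moderate gain over the methods of [2, 16].

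This paper asks how far that gain can go. We work with the other standard class of the subject, the positive definite matrices, normalized as
$$\mathcal A_\kappa=\{A:\ \|A\|\le1,\ \ v^TAv\ge\mu\|v\|^2\text{ for all }v\},\qquad \mu=1/\kappa .$$
The order of $A$ is arbitrary and symmetry is not assumed. We use scalar splittings, so that no linear system has to be solved. With the best fixed parameters, the worst-case number of iterations per digit of accuracy has the following order.

| Method | Products with $A$ per iteration | Iterations per digit |
|---|---|---|
| One-step [2] | 1 | $\kappa^2$ |
| Two-step [16] | 2 | $\kappa^2$ |
| Method II [4] | 2 | $\kappa^{6/5}$ |
| Method I [4] | 2 | $\kappa^{8/7}$ |

The first two rows reflect the familiar behaviour of projected gradient steps. The last two rows are our contribution. They show that the advantage of Methods I and II is unbounded, with exact orders $\kappa^{6/7}$ and $\kappa^{4/5}$. We know of no earlier analysis of these two methods for positive definite matrices.

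The closest earlier work concerns monotone variational inequalities. Method II resembles the extragradient method [7], and Method I resembles the method of Popov [10]. Those methods need $O(\kappa)$ iterations per digit, which is optimal among first-order methods [1, 11, 14]. Our lower bounds show that Methods I and II with scalar splittings cannot reach this order. A fractional exponent, $3/2$, is known for the negative momentum method on unconstrained problems [14, 15]. Our exponents have a different source: they come from the coupling between the zero and the positive components of the solution.

The paper is arranged as follows.

- Section 2: notation and auxiliary lemmas.
- Section 3: the methods and the main theorem.
- Section 4: global convergence estimates.
- Section 5: the example and the lower bounds.
- Section 6: conclusions.

## 2. Preliminaries

All norms are Euclidean, $u\cdot v=u^Tv$, and $x^\pm=(|x|\pm x)/2$. A scalar added to a matrix stands for that multiple of $I$. We write $H=(A+A^T)/2$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. A prime advances the iteration index by one, and $\Delta v=v'-v$.

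**Lemma 2.1** ([2, 5]). *For $A\in\mathcal A_\kappa$, problem (1) has a unique solution $(z^*,w^*)$. For $\omega>0$, the vector $x^*=z^*-w^*/\omega$ satisfies $(x^*)^+=z^*$ and*
$$(\omega+A)x^*=(\omega-A)|x^*|-2q .$$

**Lemma 2.2.** *(a) If a matrix $T$ of order $m$ has spectral radius at most $1-\delta<1$, then $m/2<\operatorname{Re}\operatorname{tr}(I-T)^{-1}\le m/\delta$.*

*(b) (Schur–Cohn) If both roots of $\zeta^2+\alpha\zeta+\beta$ lie in the open unit disc, then $|\beta|<1$ and $|\alpha-\bar\alpha\beta|<1-|\beta|^2$.*

*(c) If $0<\mu\le\sigma$ and $\Gamma\in\mathbb C$ satisfies $\sigma\operatorname{Im}\Gamma\ge2\mu|\Gamma|$, then*
$$\operatorname{Re}\frac{\Gamma}{\mu-i\sigma}\le-\frac{\operatorname{Im}\Gamma}{4\sigma}.$$

*Proof.* In (a), every eigenvalue $\zeta$ satisfies $1/2<\operatorname{Re}(1-\zeta)^{-1}\le1/\delta$. Part (b) is classical. In (c), the left side equals $(\mu\operatorname{Re}\Gamma-\sigma\operatorname{Im}\Gamma)/(\mu^2+\sigma^2)$. □

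## 3. Modulus-based methods with scalar splittings

In the methods of [4], take $\Lambda=\omega I$ and the splittings $A=f_jI-(f_jI-A)$, $j=1,2$. The parameters are *admissible* if $\omega>0$, $f_j\in\mathbb R$ and $M_j:=\omega+f_j\ne0$. The constant $\gamma$ of [4] only rescales the iterates, so we set $\gamma=2$. The approximate solution is then $x_k^+$.

**Method 3.1** (Method I of [4]). *From initial guesses $x_0,y_0$, iterate*
$$\begin{cases}M_1y'=(f_1-A)y+(\omega-A)|x|-2q,\\ M_2x'=(f_2-A)y'+(\omega-A)|x|-2q.\end{cases}$$

**Method 3.2** (Method II of [4]). *From initial guesses $x_0,y_0$, iterate*
$$\begin{cases}M_1y'=(f_1-A)y+(\omega-A)|x|-2q,\\ M_2x'=(f_2-A)y'+(\omega-A)|y'|-2q.\end{cases}$$

Both methods satisfy
$$M_1\Delta y=-(\omega+A)(y-x^*)+(\omega-A)(|x|-|x^*|). \tag{2}$$
In Method I, subtracting the two equations shows that the second half-step is an extrapolation:
$$M_2(x'-y')=(f_1-A)\Delta y. \tag{3}$$
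In Method II, it is a predictor step. For $k\ge1$,
$$M_2(x-y)=-2(Ay^++q-\omega y^-). \tag{4}$$

The one-step method [2] is $(\omega+F)x'=(F-A)x+(\omega-A)|x|-2q$. The two-step method [16] performs two such steps, with matrices $F_1$ and $F_2$.

Put $E_k=\|x_k-x^*\|+\|y_k-x^*\|$, omitting the second term for the older methods. The *optimal factor* of a method is the infimum of the numbers $\rho$ for which some admissible scalar parameters and some $K<\infty$ give $E_k\le K\rho^kE_0$ for all $k$, all $A\in\mathcal A_\kappa$, all $q$ and all initial guesses. The parameters and $K$ may depend on $\kappa$.

**Theorem 3.3.** *As $\kappa\to\infty$, the optimal factor with scalar splittings is*

- *$1-\Theta(\kappa^{-8/7})$ for Method I,*
- *$1-\Theta(\kappa^{-6/5})$ for Method II,*
- *$1-\Theta(\kappa^{-2})$ for the one-step and two-step methods.*

This follows from Theorems 4.1, 4.2 and 5.2–5.4.

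## 4. Convergence results

In this section $\eta\in(0,1)$ is a sufficiently small absolute constant. Within the proofs, constants do not depend on $\eta$ until it is fixed in the last step.

We divide $A,q,w^*,f_1,f_2$ and $\omega$ by $\omega$ and keep the same letters. The iterates do not change. If $t$ is the reciprocal of the original $\omega$, then
$$\omega=1,\qquad x^*=z^*-w^*,\qquad\|A\|\le t,\qquad v\cdot Av\ge\mu t\|v\|^2. \tag{5}$$

**Theorem 4.1.** *Let $A\in\mathcal A_\kappa$, and choose*
$$\omega=\kappa^{1/7}/\eta,\qquad f_1=\eta\omega^3-\omega,\qquad f_2=3/(\eta\omega).$$
*For every $q$ and all initial guesses, Method I satisfies $E_k\le C\sqrt\kappa\,(1-c\kappa^{-8/7})^kE_0$.*

*Proof.* We have $t=\eta\mu^{1/7}$. Put $\tau=\eta\mu^{2/7}$. After scaling, $M_1=1/\tau$ and $M_2=1+3\tau$. Moreover,
$$t^2=\eta\tau,\qquad \mu t\le\tau\le\eta,\qquad \tau t^6=\eta^6\mu t. \tag{6}$$

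*Step 1: new variables.* Define $v_k$ by $y_k-x^*=2(I-A)v_k$, and put $b_k=(v_k-v_{k-1})/\tau$. Let $Z=x^+-z^*$, $W=x^--w^*$ and
$$B=(I-A)(1-\tau-\tau A)/M_2=(1-\tau-A+\tau A^2)/M_2.$$
Equation (2) gives $Z+W=2b'+2(I+A)v$. For $k\ge1$, equation (3) gives $Z-W=2(I-A)v+2Bb$. Hence
$$Z=2v+b'+Bb,\qquad W=2Av+b'-Bb. \tag{7}$$

Set
$$\theta=1-\frac1{2(1+\tau)},\qquad\varepsilon=\frac{2\tau M_2}{1+2\tau M_2},\qquad P=1-\varepsilon-B-\frac A{M_2}.$$
Then $P=2\tau(I+O(\eta))$ is invertible. Define nonnegative averages by $u_1=x_1^-$ and $u_k=(1-\varepsilon)u_{k-1}+\varepsilon x_k^-$. Define $r_k$ by
$$u-w^*=2Av+\varepsilon b'+Pr. \tag{8}$$
Inserting (7) and (8) in the recursion for $u$, and using $2\tau(1-\varepsilon)=\varepsilon/M_2$, we obtain
$$v'=v+\tau b',\qquad r'=r+\varepsilon(b'-r). \tag{9}$$

*Step 2: complementarity.* Let $\Phi=Z\cdot(W-\theta(u-w^*))$. Testing against an average of past values is the multiplier idea of Zames and Falb [13], used for optimization algorithms in [9]. Put $s_k=z^*\cdot u_k\ge0$. Since $x^+\cdot x^-=z^*\cdot w^*=0$, for $k\ge2$ we have
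$$\Phi_k\le-z^*\cdot x_k^-+\theta s_k=-(1-\theta)s_{k-1}-(\varepsilon^{-1}-\theta)(s_k-s_{k-1}). \tag{10}$$

*Step 3: a lower bound for $\Phi$.* By (7) and (8),
$$\Phi=4(1-\theta)\,v\cdot Av+v\cdot(X_1b'+X_2b+X_3r)+Q,$$
where
$$X_1=2(1-\theta\varepsilon)+2(1-\theta)A^T,\qquad X_2=-2B+2(1-\theta)A^TB,\qquad X_3=-2\theta P,$$
$$Q=\|b'\|^2-\|Bb\|^2-\theta(b'+Bb)\cdot(\varepsilon b'+Pr).$$
Write $\Sigma=\|b\|^2+\|b'\|^2+\|r\|^2$. The factored form of $B$ and (5) give
$$\|B\|^2\le(1+t^2)\big((1-\tau)^2+\tau^2t^2\big)/M_2^2=1-8\tau+O(\eta\tau).$$
Therefore
$$Q\ge\Delta\|b\|^2+8\tau\|b\|^2-\tau(b'+b)\cdot(b'+r)-C\eta\tau\Sigma. \tag{11}$$

Using $A^2=2HA-A^TA$, we find
$$X_1+X_2+X_3=2(1-\theta)\big(I-B+A^T(I+B)\big)+2\theta A/M_2=X+Y,$$
with
$$X=\frac{4H}{M_2}+\frac{4\tau-(1-\tau)A^TA}{(1+\tau)M_2},\qquad Y=\frac{\tau(A^TA^2-2HA)}{(1+\tau)M_2}.$$
Thus $X_1b'+X_2b+X_3r=(X+Y)b'-X_2(b'-b)-X_3(b'-r)$. The matrix $X$ is symmetric, so (9) gives
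$$\begin{aligned}
v\cdot Xb'&=\Delta(v\cdot Xv)/(2\tau)-\tfrac\tau2\,b'\cdot Xb',\\
v\cdot X_2(b'-b)&=\Delta(v\cdot X_2b)-\tau\,b'\cdot X_2b',\\
\varepsilon\,v\cdot X_3(b'-r)&=\Delta(v\cdot X_3r)-\tau\,b'\cdot X_3r',\\
\Delta\|r\|^2&=4\tau(b'\cdot r-\|r\|^2)+O(\eta\tau\Sigma).
\end{aligned} \tag{12}$$
Here $X=O(\eta)$, $X_2=-2I+O(\eta)$ and $X_3/\varepsilon=-I+O(\eta)$. Also $\|Hv\|^2\le t\,v\cdot Av$. By (5) and (6),
$$|v\cdot Yb'|\le C\tau\big(t^3\|v\|+t\|Hv\|\big)\|b'\|\le C\eta\,(v\cdot Av+\tau\Sigma). \tag{13}$$

Define
$$\mathcal E=\frac{v\cdot Xv}{2\tau}-v\cdot X_2b-\frac{v\cdot X_3r}{\varepsilon}+(1-7\tau)\|b\|^2+\frac34\|r\|^2.$$
Combining (11)–(13) yields
$$\Phi-\Delta\mathcal E\ge4(1-\theta)\,v\cdot Av+\tau\Psi-C\eta\,(v\cdot Av+\tau\Sigma), \tag{14}$$
where
$$\begin{aligned}\Psi&=\|b\|^2+4\|b'\|^2+3\|r\|^2-b\cdot b'-b\cdot r-5b'\cdot r\\&=\|b-\tfrac12(b'+r)\|^2+\tfrac{11}4\|b'-r\|^2+\|b'\|^2\ \ge\ c\Sigma.\end{aligned}$$
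Since $X=4H/M_2+4\tau(I+O(\eta))$, we also have
$$\mathcal E=\frac{2\,v\cdot Av}{\tau M_2}+\|v+b\|^2+\|v+\tfrac12r\|^2+\tfrac12\|r\|^2+O(\eta)\big(\|v\|^2+\|b\|^2+\|r\|^2\big). \tag{15}$$

*Step 4: conclusion.* Put $\mathcal L_k=\mathcal E_k+(\varepsilon^{-1}-\theta)s_{k-1}$. For small $\eta$, (10) and (14) give
$$\Delta\mathcal L_k\le-c\,(s_{k-1}+v\cdot Av+\tau\Sigma)\le-c\mu t\,\mathcal L_k\qquad(k\ge2).$$
The last inequality uses (5), (15) and $\mu t\le\tau$. By (15) and Step 1, $\mathcal L_k\ge c(\|v\|^2+\|b\|^2)\ge cE_k^2$.

One iteration multiplies $E_k$ by at most $C$, and $s_1\le\|x_1-x^*\|^2$. Hence $\mathcal L_2\le C\tau^{-2}E_0^2$. Since $\mu t=\eta\kappa^{-8/7}$, fixing $\eta$ proves the theorem. □

**Theorem 4.2.** *Let $A\in\mathcal A_\kappa$, and choose*
$$\omega=\kappa^{1/5}/\eta,\qquad f_1=5\omega,\qquad f_2=\omega.$$
*For every $q$ and all initial guesses, Method II satisfies $E_k\le C\sqrt\kappa\,(1-c\kappa^{-6/5})^kE_0$.*

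*Proof.* Now $t=\eta\mu^{1/5}$, $M_1=6$ and $M_2=2$. Write $\mathcal D=6\Delta$. For $k\ge1$, put
$$z=y^+,\quad w=y^-,\quad g=Az+q,\quad p=x^+-z,\quad r=x^--w.$$
By (4), $x=z-g$. Let
$$d=x-y=p-r=w-g,\qquad e=|x|-|y|=p+r.$$
Then (2) becomes
$$\mathcal Dy=v-Ae,\qquad v:=3p-r=2(g-y^+)^++y^--3g. \tag{16}$$
Since $p_ir_i\le0$, we have $|v|=3|p|+|r|$ and $|d|,|e|\le|v|$.

Call an index $i$ *blocked* if $g_i\ge0$ and $y_i<g_i$, and *free* otherwise. At a free index, $x_i^-=0$, $v_i=w_i-3g_i$ and $|v_i|=w_i+3|g_i|$. Put $u_i=|v_i|$ at blocked indices and $u_i=w_i$ at free indices. Then
$$|r|\le u\le|v|,\qquad U:=u\cdot|v|\ge\|u\|^2.$$

*Step 1: the residual $v$ is almost nonincreasing.* An exact property of this kind is known for the unconstrained extragradient method [6]. Let $\theta=|Ae|+|\Delta g|$, so that $\|\theta\|\le Ct\|v\|$. We claim that in each coordinate, with the index omitted,
$$|\Delta w|\le u+\theta,\qquad v'^2\le v^2-6v\Delta g-\tfrac1{12}u|v|+C(u\theta+\theta^2). \tag{17}$$
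Regard $v$ as the Lipschitz function of $(y,g)$ given by (16).

Suppose that the index is blocked. For fixed $g$ and $y\le g$, this function equals $-g-y-y^+$. It vanishes at $y=-g$ and has slopes $-1$ and $-2$. Replacing $y$ by $y+v/6$ therefore multiplies its modulus by at most $5/6$. Hence $|v'|\le\frac56|v|+C\theta$. Since $u=|v|$ and $|\Delta w|\le|\Delta y|$, (17) follows.

Suppose that the index is free. If $g<0$, then $v=|v|$. If $g\ge0$, then $y+v/6\ge g/2=|v|/6$. In both cases
$$0\le w'\le(w-|v|/6+\theta/6)^+,$$
which proves the first part of (17). If $|v|\le2\theta$, all terms in the second part are $O(\theta^2)$, so it holds. Otherwise $w'\le\frac{11}{12}w$. Formula (16) gives $|v'|\le3|g'|+w'$, and so
$$v'^2\le v^2+18g\Delta g-\tfrac1{12}(6|g|w+w^2)+6w\theta+9\theta^2.$$
Substituting $18g=6w-6v$ completes the proof of (17).

Since $z=y+w$, the first part of (17) gives
$$\|\mathcal Dz-v\|\le C(\|u\|+t\|v\|). \tag{18}$$
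As $v\cdot Av\ge0$, it follows that $-6v\cdot\Delta g=-v\cdot A\mathcal Dz\le Ct\|v\|(\|u\|+t\|v\|)$. Summing (17) and using $\|u\|^2\le U$, we get
$$\Delta\|v\|^2\le-U/24+Ct^2\|v\|^2. \tag{19}$$

Put $\hat y=y+g/3$ and $\xi=A(e-\mathcal Dz/3)$. Since $e-v/3=4r/3$, (18) implies
$$\mathcal D\hat y=v-\xi,\qquad\|\xi\|\le Ct(\|u\|+t\|v\|). \tag{20}$$

*Step 2: a modified distance.* Let $Z=z-z^*$, $W=w-w^*$ and $G=g-w^*=AZ$. Then $W=G+d$, so $\|W\|\le t\|Z\|+\|v\|$. Define
$$V_1=\tfrac12\|Z\|^2+z^*\cdot w,\qquad V_2=\tfrac16\|G\|^2-\tfrac12\|W\|^2-w^*\cdot z,\qquad V_3=w^*\cdot\hat y^+.$$

As a function of $y$, $V_1$ has the 1-Lipschitz gradient $Z$. Using $v=2x^-+w-3g$ and $A^T=2H-A$, we obtain
$$\mathcal DV_1\le-3Z\cdot AZ-z^*\cdot w+2z\cdot x^-+g\cdot e-w^*\cdot(3z+e)-2HZ\cdot e+\tfrac1{12}\|v-Ae\|^2.$$
The function $-\frac12\|W\|^2-w^*\cdot z$ is concave in $y$, with gradient $W$. Since $Ae=\xi+\mathcal Dg/3$,
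$$\mathcal DV_2\le W\cdot v-W\cdot\xi-\tfrac13d\cdot\mathcal Dg+\tfrac1{36}\|\mathcal Dg\|^2.$$
To add these bounds, note that $3z+e+v=4x^+-z$ and $z\cdot x^-+w\cdot x^+=-p\cdot r\le U$. Moreover,
$$g\cdot e+w\cdot v=-\|p\|^2+\|r\|^2+4w\cdot x^+\le-\tfrac19\|v\|^2+CU,$$
and $2|HZ\cdot e|\le Z\cdot AZ+t\|v\|^2$. Hence
$$\mathcal D(V_1+V_2)\le-2Z\cdot AZ-z^*\cdot w-w^*\cdot(4x^+-z)-\big(\tfrac1{36}-Ct\big)\|v\|^2+CU-W\cdot\xi. \tag{21}$$

We turn to $V_3$. From $g\le z+x^-$ we get
$$\hat y+v=3x^+-2z-x^-+g/3\le3x^+-z.$$
Considering the two signs of $g_i$ shows that $z\le\hat y^++x^+$. Therefore
$$(6\hat y+v)^+\le5\hat y^++3x^+-z.$$
Since $6\hat y'=6\hat y+v-\xi$, it follows that
$$\mathcal DV_3\le w^*\cdot(3x^+-z-\hat y^+)+\sum_{i:\ \hat y_i'>0}w_i^*|\xi_i|. \tag{22}$$
At an index in this sum, either $w_i=0$ or $\hat y_i=-(2w_i+d_i)/3$. In both cases $w_i\le|v_i|+|\xi_i|$, and so $w_i^*\le|W_i|+|v_i|+|\xi_i|$.

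The terms containing $\xi$ in (21) and (22) are thus at most $Ct\|Z\|\|\xi\|+Ct\|v\|^2$. By (5), (20) and $t^5=\eta^5\mu$,
$$Ct\|Z\|\|\xi\|\le Z\cdot AZ+C\eta^5\big(U/t^2+\|v\|^2\big). \tag{23}$$

*Step 3: conclusion.* Put $\mathcal L=V_1+V_2+V_3+\eta t^{-2}\|v\|^2$. Recall that $t\le\eta$. For small $\eta$, (19) and (21)–(23) give
$$\mathcal D\mathcal L\le-Z\cdot AZ-z^*\cdot w-w^*\cdot\hat y^+-\tfrac1{72}\|v\|^2\le-c\mu t\,\mathcal L .$$
The last inequality uses $V_2\le\frac16t^2\|Z\|^2$ and $\mu t\cdot\eta t^{-2}\le1$.

We have $\hat y^+-z\ge-g^-/3$ and $w^*\cdot g^-\le\|G\|^2$. Thus
$$\mathcal L\ge\tfrac12\|Z\|^2-\tfrac16\|G\|^2-\tfrac12\|W\|^2+\eta^{-1}\|v\|^2\ge c\,(\|Z\|^2+\|v\|^2)\ge cE_k^2.$$
Finally, $z^*\cdot w\le\|y-x^*\|^2$ and $V_3\le\frac32\|\hat y-z^*+\frac23w^*\|^2$. Hence $\mathcal L_1\le Ct^{-2}E_0^2$. Since $\mu t=\eta\kappa^{-6/5}$, fixing $\eta$ proves the theorem. □

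## 5. Lower bounds

Throughout this section $\kappa$ is sufficiently large.

**Example 5.1.** Write
$$A(a_1,a_2,b)=\begin{pmatrix}a_1&b\\-b&a_2\end{pmatrix},$$
and consider the following blocks and sign matrices.

| Block | Matrix | Signs $S$ |
|---|---|---|
| 1 | $\mu$ | $1$ |
| 2 | $\mu$ | $-1$ |
| 3 | $\mu+i/2$ | $1$ |
| 4 | $A(\mu,\ \mu,\ 1/2)$ | $\operatorname{diag}(1,-1)$ |
| 5 | $A(\mu-i\mu^{4/7},\ \mu+i/4,\ 1/4)$ | $\operatorname{diag}(1,-1)$ |
| 6 | $A(\mu-i\mu^{2/5},\ \mu+i/4,\ 1/4)$ | $\operatorname{diag}(1,-1)$ |

In blocks 3, 5 and 6, replace each entry $\alpha+i\beta$ by $\left(\begin{smallmatrix}\alpha&-\beta\\\beta&\alpha\end{smallmatrix}\right)$ and repeat each sign twice. Let $A$ and $S$ be the direct sums. Then $A$ is real of order 14, $H=\mu I$ and $\|A\|\le1$, so $A\in\mathcal A_\kappa$. With $\mathbf 1=(1,\dots,1)^T$, set
$$z^*=\tfrac12(I+S)\mathbf 1,\qquad w^*=\tfrac12(I-S)\mathbf 1,\qquad q=w^*-Az^*.$$

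Near $x^*$ we have $|x|=Sx$, so each method acts linearly on the error. We call the spectral radius $\varrho$ of this linear map the *local factor*. An estimate $E_k\le K\rho^kE_0$ forces $\rho\ge\varrho$, because for each $k$ all sufficiently small errors follow the linear map for $k$ steps.

The blocks decouple, and their eigenvalues can be computed in complex form. We shall use
$$J=\tfrac12\big(\omega+A-(\omega-A)S\big).$$
In blocks 1–3, $J$ equals $\mu$, $\omega$ and $\mu+i/2$, respectively. In blocks 4–6,
$$J=\begin{pmatrix}a_1&0\\-b&\omega\end{pmatrix},\qquad(\omega-A)S=\begin{pmatrix}\omega-a_1&b\\b&a_2-\omega\end{pmatrix}. \tag{24}$$
In the next two proofs, $\nu>0$ is a small absolute constant, chosen before $\kappa$. The other constants do not depend on $\nu$.

**Theorem 5.2.** *On Example 5.1, Method I has local factor $\varrho\ge1-C\kappa^{-8/7}$ for all admissible $\omega,f_1,f_2$.*

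*Proof.* We may assume that $\delta=1-\varrho>0$. Put
$$Q=(\omega-A)S(f_1-A)/M_2,\qquad h(a)=(\omega-a)(f_1-a)/M_2.$$
Writing (2) and (3) in the variables $y-x^*$ and $x-y$ shows that the characteristic polynomial of a block of order $m$ is
$$\chi(\zeta)=M_1^{-m}\det\big(M_1\zeta(\zeta-1)+2\zeta J-(\zeta-1)Q\big).$$
Its logarithmic derivative at $1$ is $m+\Theta/2$, where $\Theta=\operatorname{tr}J^{-1}(M_1-Q)$. By Lemma 2.2(a),
$$0<\operatorname{Re}\Theta\le4m/\delta. \tag{25}$$
Let $R=M_1-h(\mu)$. Block 1 gives $R>0$ and $\delta\le4\mu/R$. It therefore suffices to show that $R>N:=\nu\mu^{-1/7}$. Suppose that $R\le N$. Note that $N\to\infty$ and $\mu N^2\to0$ as $\kappa\to\infty$.

*Step 1: blocks 1–3.* In block 1, $\chi(1)>0$ and $|\chi(0)|<1$ give $M_1>0$ and $|h(\mu)|<M_1$. In block 2, $\chi(-1)=2(R-\omega)/M_1>0$. Hence
$$\omega<R\le N,\qquad\omega<2M_1,\qquad|f_1|<M_1.$$
In block 3, with $a=\mu+i/2$, the bounds $|\chi(1)|<4$ and $|\chi(0)|<1$ give $M_1>1/4$ and $|h(a)|<M_1$. Since $\operatorname{Im}h(a)=-(M_1-2\mu)/(2M_2)$, we get $|M_2|\ge1/4$.

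Let $X=M_1a-\bar a\,h(a)$. Lemma 2.2(b), applied to block 3, reads
$$|X|^2<(M_1^2-|h(a)|^2)\operatorname{Re}X.$$
As $|X|\ge\frac12(M_1-|h(a)|)$, we obtain
$$\operatorname{Re}X=\mu R+\frac{M_1-\mu}{4M_2}>\frac14\cdot\frac{M_1-|h(a)|}{M_1+|h(a)|}. \tag{26}$$
Both $|h(a)|$ and $|h(\mu)|$ are at most $10NM_1/|M_2|$. If $|M_2|\ge20N$, they are at most $M_1/2$, so $M_1\le2R\le2N$. Then (26) gives $\mu N+1/40>1/12$, which is false. If $-20N<M_2<0$, then $\operatorname{Re}X\le\mu N-1/(640N)<0$, which also contradicts (26). Thus
$$1/4\le M_2<20N.$$

*Step 2: block 4.* For the blocks $A(a_1,a_2,b)$, (24) gives
$$\Theta=\frac1{a_1}\Big(M_1-h(a_1)-\frac{b^2(f_1-a_2)}{\omega M_2}\Big)+\frac{M_1+h(a_2)}\omega. \tag{27}$$
In block 4, $\Theta>0$ implies
$$M_1-\omega-\mu<4R\omega M_2+8\mu M_1M_2.$$
Since $\mu\le M_1/4$, $8\mu M_2\le1/4$ and $\omega\le4N\omega M_2$, we conclude that
$$M_1\le16N\omega M_2. \tag{28}$$

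*Step 3: block 5.* Rewrite (27) as
$$\Theta=\frac\Gamma{a_1}+\frac{M_1-a_1}{M_2}+\frac{M_1+h(a_2)}\omega,\qquad\Gamma=R-\frac{\mu(M_1-\mu)}{M_2}-\frac{f_1-a_2}{16\omega M_2}.$$
We have $h(a_2)=h(\mu)+(a_2-\mu)(a_2+\mu-M_1)/M_2=O(M_1)$. Step 1 and (28) now give
$$\Theta=\Gamma/a_1+O(N^2),\qquad|\Gamma|\le CN,\qquad\operatorname{Im}\Gamma=\frac1{64\omega M_2}\ge\frac c{N^2}.$$
Here $a_1=\mu-i\sigma$ with $\sigma=\mu^{4/7}=\mu N^3/\nu^3$. For small $\nu$, Lemma 2.2(c) applies and yields
$$\operatorname{Re}\Theta\le-\frac{c\nu^3}{\mu N^5}+CN^2=(C-c\nu^{-4})N^2<0.$$
This contradicts (25). □

**Theorem 5.3.** *On Example 5.1, Method II has local factor $\varrho\ge1-C\kappa^{-6/5}$ for all admissible $\omega,f_1,f_2$.*

*Proof.* By (2) and (4), for $k\ge1$ the error in $y$ is multiplied by $I-K/p$, where
$$K=\big(M_2+(\omega-A)S\big)J,\qquad p=M_1M_2/2.$$
Assume that $\delta=1-\varrho>0$. Every eigenvalue $\lambda$ of $K$ then satisfies $|\lambda|^2<2p\operatorname{Re}\lambda$. Put $g=f_2+2\omega$ and $G=g-\mu$.

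*Step 1: blocks 1 and 3.* Block 1 gives $\delta\le\mu G/p$, so $G$ and $p$ have the same sign. Block 3 has the eigenvalue $\lambda=(\mu+i/2)(G-i/2)$, for which $|\lambda|^2\ge G^2/4$ and $\operatorname{Re}\lambda=\mu G+1/4$. Hence
$$\delta\le8\mu^2+2\mu/|G|.$$
It suffices to show that $|G|>N:=\nu\mu^{-1/5}$. Suppose that $|G|\le N$. Then $\operatorname{Re}\lambda>0$, so $p>0$. Consequently every eigenvalue of $K$, in every block, has positive real part.

*Step 2: block 4.* Put $u=f_2+a_2$. By (24),
$$\operatorname{tr}K=a_1(g-a_1)-b^2+\omega u,\qquad\det K=a_1\omega\big((g-a_1)u-b^2\big). \tag{29}$$
In block 4, $\operatorname{tr}K>0$ gives $\omega(f_2+\mu)\ge1/8$. It follows that
$$g+\mu=(f_2+\mu)+2\omega\ge1,\qquad\omega\le(g+\mu)/2.$$

*Step 3: block 6.* Here $u=f_2+\mu+i/4$, so $\omega|u|\ge1/8$ and $|u|\le Cg\le CN$. The number $\xi=1/(16u)$ satisfies $|\xi|\le\omega/2$. Hence
$$g-\omega\asymp|g-\xi|\asymp|g-\xi-a_1|\asymp g.$$
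From (29) and partial fractions,
$$\operatorname{tr}K^{-1}=\frac\Gamma{a_1}+\frac{\Gamma+(g-a_1)/(\omega u)}{g-\xi-a_1},\qquad\Gamma=\frac{\omega-\xi}{\omega(g-\xi)}.$$
We have $|\Gamma|\asymp1/g$, so the second term of the trace is $O(1/(\omega|u|))$. Moreover,
$$\operatorname{Im}\Gamma=\frac{g-\omega}{64\,\omega|u|^2|g-\xi|^2}\asymp\frac1{\omega|u|^2g}\ge\frac{c|\Gamma|}{N^3}.$$
Now $a_1=\mu-i\sigma$ with $\sigma=\mu^{2/5}=\mu N^3/\nu^3$. For small $\nu$, Lemma 2.2(c) gives
$$\omega|u|\operatorname{Re}\operatorname{tr}K^{-1}\le C-\frac{c\nu^3}{\mu N^5}=C-c\nu^{-2}<0.$$
Thus $K$ has an eigenvalue with negative real part, contrary to Step 1. □

For the older methods, the lower bound also covers the SOR splittings used for comparison in [4]. Write $A=D-L-U$, with $D$ diagonal and $L,U$ strictly lower and upper triangular.

**Theorem 5.4.** *Let $\Lambda=\omega I$. Let each splitting matrix have the form $fI-\beta L$ or $fI-\beta U$, with its own $f\ne-\omega$ and $\beta\le1$. On Example 5.1, the one-step and two-step methods have local factor at least $1-8\kappa^{-2}$. With $\Lambda$ and all splitting matrices equal to $\kappa I$, both methods contract the error by a factor of at most $\sqrt{1-\kappa^{-2}}$ for every $A\in\mathcal A_\kappa$ and every $q$.*

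*Proof.* On the real form of block 3, one step has the matrix $I-2(\omega+F)^{-1}A$. With $m=\omega+f$, its determinant is
$$\frac{(m-2\mu)^2+1-\beta/2}{m^2}\ge\frac{(m-2\mu)^2+1/2}{m^2}\ge\frac1{1+8\mu^2},$$
by the Cauchy–Schwarz inequality. One such matrix of order two, or a product of two of them, therefore has spectral radius at least $1-8\mu^2$.

The second assertion is the classical projected gradient estimate. One step gives $x'-x^*=(I-\mu A)(x^+-z^*)$, and $\|I-\mu A\|^2\le1-\mu^2$. □

**Remark 5.5.** For fixed $\omega,f_1,f_2$, the quantities $R$ and $G$ in the proofs of Theorems 5.2 and 5.3 stay bounded as $\kappa\to\infty$. Those proofs then show that $\varrho\ge1$ for all large $\kappa$. Hence no scalar parameters chosen from $\|A\|$ alone make either method locally exponentially stable on all positive definite LCPs. The extragradient method does admit such a choice.

## 6. Conclusions

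For positive definite LCPs and fixed scalar splittings, the two methods of [4] have the exact worst-case exponents $8/7$ and $6/5$, while the one-step and two-step methods have exponent $2$. The gain is therefore a power of the condition number, but no tuning reaches the exponent $1$ of the extragradient method.

These results are asymptotic. We have not optimized the constants, and the fast parameter choices use different splittings in the two half-steps. The matrix of Example 5.1 is not an $H_+$-matrix. The optimal rates of Methods I and II on that class, or with triangular splittings, are not determined here.
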